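# Prophet Inequalities for Probabilistic All-or-Nothing Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of an all-or-nothing path is the sum of its arc profits times the product of its arc success probabilities. We ask how much of the optimal value survives when the path must be chosen before all of these data are known. The graph is acyclic and the profits are nonnegative. The data of the arcs leaving a vertex are drawn from a known finite distribution, independently across vertices, and are revealed on arrival.

For chains with parallel arcs, which model critical-path subcontracting and series-system design, an online policy obtains half of the expected offline optimum. This is best possible, and the classical prophet inequality is a limiting case. If each stage must decide without knowledge of the others, the worst-case ratio of offline to achievable value is exactly $e$. Both ratios tend to $e^{1/e}$ as the individual failure probabilities tend to zero. For networks whose vertices are covered by $k$ failure-free paths, the worst-case ratio is $k+O(\sqrt k)$ and at least $k+1$. Without such a cover it can be exponential in the size of the network.

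**Keywords:** networks, prophet inequalities, reliability, linear programming, online algorithms

## 1 Introduction

Objectives that multiply a total profit by the probability that every selected component works arise in system design, project management and medical testing. Goldberg and Rudolf (2020) studied this objective over subsets, and Finster et al. (2022) used it to value pooled tests. Goldberg and Poss (2020) extended it to network paths, proved NP-hardness in acyclic graphs, and developed exact and approximate algorithms. In these models the success of a component is uncertain, but all profits and probabilities are known in advance.

That assumption deserves attention in a main application of Goldberg and Poss, the subcontracting of a project's critical activities. Each activity is represented by parallel arcs, one for each bid, and a bid consists of a cost saving and a probability of success. In a long project, early contracts are signed before the later bids arrive. A risky contract then endangers both the savings already made and those of bids not yet seen. It is natural to ask *how much a manager loses by not seeing all the bids in advance*.

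Comparisons of this kind are called prophet inequalities. When one of several independent nonnegative rewards is to be selected, foresight is worth a factor of at most 2 (Krengel and Sucheston, 1978; Samuel-Cahn, 1984). Allaart (2005) allowed random discount factors, but these are not chosen by the decision maker. The closest earlier work is that of Cristi and Oren (2024), whose information model we adopt. They consider additive path values in an acyclic graph whose vertices are covered by $k$ paths, and they place the worst-case ratio between $k+1$ and $2k$. We know of no earlier prophet inequality for the all-or-nothing objective.

The following table summarizes our results on the worst-case ratio of the expected offline optimum to the best achievable expected value. A policy is *local* if it uses only the data of the current vertex. A *safe cover* is a family of failure-free source–sink paths that together visit every vertex.

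| Networks | Policies | Worst-case ratio |
|---|---|---|
| Chains | online | exactly $2$ |
| Chains | local | exactly $e$ |
| Chains, all probabilities at least $p_0$ | online or local | tends to $e^{1/e}$ as $p_0\uparrow1$ |
| Safe cover of size 1 | online | in $(2,e]$ |
| Safe cover of size $k$ | online | in $[k+1,\ \min\{ek,\ k+2+\sqrt{2k+3}\}]$ |
| Acyclic graphs with $N$ routes | online | exactly $2N$ |

When no arc can fail, our analysis gives the ratio $k+1$. This closes the gap left by Cristi and Oren for finite distributions.

Our policy for chains extends the rule of accepting an item with probability inversely proportional to the chance of still being able to accept it (Alaei, 2014; see also Feldman et al., 2016). That rule needs a linear constraint satisfied by the offline optimum, whereas our problem has no capacity constraint. We derive one from the fact that, if each of several independent events has probability at most one half, then an odd number of them occurs with probability at most one half.

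Section 2 defines the model, and Section 3 derives linear constraints on the offline optimum. Section 4 proves the factor of two for chains. Section 5 treats local policies and small failure probabilities. General acyclic networks are the subject of Section 6.

## 2 Problem Definition

Let $G$ be a directed acyclic graph with vertex set $V$, source $s$ and sink $t$. Parallel arcs are allowed, and every vertex lies on an $s$–$t$ path. Each vertex $v\ne t$ has finitely many *scenarios* $\omega$, with known probabilities $\mu_v(\omega)>0$. A scenario assigns a success probability in $[0,1]$ and a nonnegative profit to every arc leaving $v$. Scenarios at different vertices are independent.

An *offer* $a$ is an arc together with a scenario of its tail. We write $p_a$ and $c_a$ for its success probability and profit, $h(a)$ for its head, and $\mu_a$ for the probability of its scenario. Let $A_v(\omega)$ be the set of offers at $v$ in scenario $\omega$, let $A_v=\bigcup_\omega A_v(\omega)$, and let $A=\bigcup_v A_v$.

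Once all scenarios are realized, a path $\pi$ is a set of offers, with value

$$z(\pi)=P(\pi)\,C(\pi),\qquad P(\pi)=\prod_{a\in\pi}p_a,\qquad C(\pi)=\sum_{a\in\pi}c_a .$$

The offline benchmark is $\mathrm{OPT}=\mathbb E[\max_\pi z(\pi)]$, where the maximum is over $s$–$t$ paths.

An *online policy* starts at $s$. At each vertex it observes the scenario and irrevocably chooses an outgoing arc, possibly using its history and random choices. A *local policy* uses only the current scenario and independent random choices. Let $\mathrm{ON}$ and $\mathrm{LOC}$ be the largest expected values of $z$ attained in these two classes. Then $\mathrm{LOC}\le\mathrm{ON}\le\mathrm{OPT}$. We assume throughout that $\mathrm{OPT}>0$.

A *chain* has vertices $1,\dots,n+1$, and each of its arcs goes from some $j$ to $j+1$. We call the arcs leaving $j$ *stage* $j$. Offers are written as pairs $(p,c)$.

Chains contain the classical stopping problem as a limit. Suppose that stage $j$ offers $(1,0)$ and $(\delta,X_j/\delta)$. A path with exactly one offer of the second kind is worth the corresponding $X_j$. The value of a path with two or more such offers vanishes as $\delta\to0$. The standard tight example for stopping takes the following form.

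**Example 1.** Let $0<\delta<1$. Stage 1 offers $(1,0)$ and $(\delta,(1-\delta)/\delta)$. Stage 2 has a single arc, which never fails. Its profit is $1/\delta$ with probability $\delta$, and zero otherwise. Both first-stage choices have expected value $p(c+1)=1$, so $\mathrm{ON}=1$. An offline solution can take $(1,0)$ when the large profit appears and the other offer when it does not. Hence $\mathrm{OPT}\ge1+(1-\delta)^2$.

Call a chain *normalized* if every scenario contains an offer with $p_a=1$. We fix one such offer in each scenario and call it the *default*.

**Lemma 1.** *Every chain can be transformed into a normalized chain, without decreasing any success probability, so that $\mathrm{OPT}$ and the expected values of all policies are divided by the same positive constant.*

*Proof.* Let $b_j(\omega)=\max_{a\in A_j(\omega)}p_a$ and $\bar b_j=\sum_\omega\mu_j(\omega)b_j(\omega)$. Since $\mathrm{OPT}>0$, we have $\bar b_j>0$. Discard the scenarios with $b_j(\omega)=0$, in which every path has value zero. For the others, set

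$$\mu'_j(\omega)=\frac{\mu_j(\omega)b_j(\omega)}{\bar b_j},\qquad p'_a=\frac{p_a}{b_j(\omega)}\quad(a\in A_j(\omega)).$$

Every path uses one offer from each stage. Therefore, for every remaining realization and every path $\pi$,

$$z(\pi)\prod_j\mu_j(\omega_j)=\Big(\prod_j\bar b_j\Big)\,z'(\pi)\prod_j\mu'_j(\omega_j),$$

where $z'$ is the value under $p'$. Summing over realizations proves the claim for any rule that selects a path, online or offline. $\square$

## 3 Bounding OPT

For $p\in[0,1]$, with the convention $0^0=1$, define

$$\kappa(p)=\min\{1,\,2(1-p)\},\qquad \lambda(p)=\max_{r=1,2,\dots}r(1-p)p^{r-1}.$$

The inequalities $1-p\le\ln(1/p)$ and $u\ln(1/u)\le1/e$, applied with $u=p^r$, give

$$\lambda(p)\le\frac1{ep}\qquad(p>0).\tag{1}$$

The next lemma supplies the constraint that takes the place of a capacity.

**Lemma 2.** *For all $p_1,\dots,p_r\in[0,1]$,*

$$\sum_{i=1}^r\kappa(p_i)\prod_{j\ne i}p_j\le1 .$$

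*Proof.* Replacing each $p_i$ by $\max\{p_i,1/2\}$ leaves $\kappa(p_i)$ unchanged and does not decrease any product. We may therefore assume that all $p_i\ge1/2$. Let $X$ count the failures among independent trials with success probabilities $p_i$. The left-hand side equals

$$2\Pr[X=1]\le2\Pr[X\text{ is odd}]=1-\mathbb E[(-1)^X]=1-\prod_i(2p_i-1)\le1.\qquad\square$$

For a vector $x\in\mathbb R_{\ge0}^A$, write

$$\ell_v=\sum_{a\in A_v}\mu_ax_a(1-p_a),\qquad \Lambda=\sum_{v\ne t}\ell_v .$$

**Lemma 3.** *For every instance there are $x\in\mathbb R_{\ge0}^A$ and $y\in[0,1]$ such that:*

*(i) $\sum_{a\in A_v(\omega)}x_a\le1$ for all $v$ and $\omega$;*

*(ii) $\sum_a\mu_ax_ap_ac_a=\mathrm{OPT}$;*

*(iii) the numbers $\mu_ax_ap_a$, placed on the arcs of the offers, form an $s$–$t$ flow of value $y$;*

*(iv) $\Lambda\le1-y$, and $\Lambda\le\lambda(p_0)$ if all $p_a\ge p_0$;*

*(v) $\sum_a\mu_ax_a\kappa(p_a)\le1$.*

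*Proof.* Fix an optimal path $\pi^*$ for each realization. Let $y=\mathbb E[P(\pi^*)]$ and

$$x_a=\mathbb E\Big[\mathbf 1\{a\in\pi^*\}\prod_{a'\in\pi^*\setminus\{a\}}p_{a'}\ \Big|\ \text{the scenario of }a\text{ occurs}\Big].$$

A path contains at most one offer at each vertex, which gives (i). For any numbers $\theta_a$,

$$\sum_a\mu_ax_a\theta_a=\mathbb E\Big[\sum_{a\in\pi^*}\theta_a\prod_{a'\in\pi^*\setminus\{a\}}p_{a'}\Big].\tag{2}$$

Taking $\theta_a=p_ac_a$ gives (ii). Taking $\theta_a=\kappa(p_a)$ and applying Lemma 2 gives (v).

Next, $\mu_ax_ap_a=\mathbb E[\mathbf 1\{a\in\pi^*\}P(\pi^*)]$. This is an average of path flows of value $P(\pi^*)$, which proves (iii).

Finally, take $\theta_a=1-p_a$. The expression inside the expectation in (2) is then the probability that exactly one arc of $\pi^*$ fails, which is at most $1-P(\pi^*)$. It is also affine in each $p_a$ separately. Its maximum over $p_a\in[p_0,1]$ is thus attained with all $p_a\in\{p_0,1\}$, and is at most $\lambda(p_0)$. This proves (iv). $\square$

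By parts (i), (ii) and (v), OPT is bounded above by the value of the linear program

$$\mathrm{LP}=\max\Big\{\sum_a\mu_ax_ap_ac_a\ \Big|\ \sum_a\mu_ax_a\kappa(p_a)\le1,\ \ \sum_{a\in A_v(\omega)}x_a\le1\ \ \forall v,\omega,\ \ x\ge0\Big\}.\tag{3}$$

This is the continuous relaxation of a multiple-choice knapsack problem. It can be solved in $O(|A|\log|A|)$ arithmetic operations (Kellerer et al., 2004, Chapter 11).

## 4 A Factor-Two Policy for Chains

Consider a normalized chain and an optimal solution $x$ of (3). Call an offer *heavy* if $p_a<1/2$, and *light* otherwise. The same threshold appears in Goldberg and Rudolf (2020), who show that an optimal subset has at most one item below it. Define

$$H_j=\sum_{a\in A_j\text{ heavy}}\mu_ax_a,\qquad L_j=\sum_{a\in A_j\text{ light}}\mu_ax_a(1-p_a).$$

The knapsack constraint in (3) reads $\sum_j(L_j+H_j/2)\le1/2$. Set

$$f_0=1,\qquad f_j=(1-L_j)f_{j-1}-H_j/2\quad(j=1,\dots,n).$$

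If $0\le f_{j-1}\le1$, then $f_{j-1}\ge f_j\ge f_{j-1}-L_j-H_j/2$. By induction,

$$1=f_0\ge f_1\ge\dots\ge f_n\ge1/2.\tag{4}$$

**Algorithm 1** (Online policy for normalized chains)

*Input:* $x$ and $f_0,\dots,f_n$. The initial state is *open*.

At stage $j=1,\dots,n$, observe the scenario $\omega$ and proceed as follows.

1. If the state is closed, take the default.
2. If the state is open, draw at most one offer from $A_j(\omega)$. A light offer $a$ is drawn with probability $x_a$, and a heavy offer $a$ with probability $x_a/(2f_{j-1})$. Take the drawn offer, or the default if none is drawn.
3. If a heavy offer was drawn, the state becomes *closed*.

By (4) and the constraints of (3), the probabilities in step 2 sum to at most one.

**Proposition 1.** *Every chain satisfies $\mathrm{OPT}\le2\,\mathrm{ON}$. A policy with expected value at least $\mathrm{OPT}/2$ can be computed in $O(|A|\log|A|)$ arithmetic operations. The constant 2 is best possible, even with two stages.*

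*Proof.* By Lemma 1 we may assume that the chain is normalized. We show that Algorithm 1 has expected value at least $\mathrm{LP}/2$.

Let $Q_j$ be the success probability of the offer taken at stage $j$. Let $O_j$ be the indicator that the state is open after that stage, with $O_0=1$. Given any history with $O_{j-1}=1$, the conditional expectation of $Q_jO_j$ is

$$1-L_j-\frac{H_j}{2f_{j-1}}=\frac{f_j}{f_{j-1}} .$$

Multiplying these factors gives

$$\mathbb E[Q_1\cdots Q_j\,O_j]=f_j.\tag{5}$$

In the same way, given any history with $O_j=1$, the conditional expectation of $Q_{j+1}\cdots Q_n$ is at least that of $Q_{j+1}\cdots Q_nO_n$, which is $f_n/f_j$.

Profits are nonnegative, so we may count only the profits of drawn offers. The expected value of the policy is then at least

$$\sum_a c_a\,\mathbb E\big[\mathbf 1\{a\text{ is drawn}\}\,Q_1\cdots Q_n\big].$$

Let $a\in A_j$. If $a$ is heavy, then every offer taken after it is a default. By (5), its term equals

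$$c_a\cdot f_{j-1}\cdot\frac{\mu_ax_a}{2f_{j-1}}\cdot p_a=\tfrac12\mu_ax_ap_ac_a .$$

If $a$ is light, the state stays open after it is drawn. By (4) and (5), its term is at least

$$c_a\cdot f_{j-1}\cdot\mu_ax_a\cdot p_a\cdot\frac{f_n}{f_j}\ \ge\ f_n\,\mu_ax_ap_ac_a\ \ge\ \tfrac12\mu_ax_ap_ac_a .$$

Summing over $a$ gives $\mathrm{LP}/2\ge\mathrm{OPT}/2$. The running time is dominated by solving (3). Tightness follows from Example 1 as $\delta\to0$. $\square$

**Discussion.** The program (3) does not depend on the order of the stages, and $f_{j-1}$ depends only on stages already seen. The guarantee therefore holds when the stages arrive in any fixed order that is not known in advance. The policy remembers only one bit about its past choices. The next section shows that this bit cannot be dispensed with.

## 5 Local Policies and Small Failure Probabilities

In a chain, a local policy describes activities that are tendered separately, each by a manager who sees only the bids for that activity. We analyze such policies by independent thinning. The resulting constant $1/e$ is familiar from oblivious contention resolution (Fu et al., 2022).

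**Proposition 2.** *If all success probabilities in a chain are at least $p_0\in[0,1]$, then*

$$\mathrm{OPT}\le e^{\lambda(p_0)}\,\mathrm{LOC}.$$

*In particular, every chain satisfies $\mathrm{OPT}\le e\,\mathrm{LOC}$, and the constant $e$ is best possible.*

*Proof.* Normalize the chain and take $x$ from Lemma 3. At stage $j$ in scenario $\omega$, draw $a\in A_j(\omega)$ with probability $x_a/(1+\ell_j)$. Take the default if nothing is drawn. The choices at different stages are independent, and the expected success probability at stage $j$ is

$$1-\frac{\ell_j}{1+\ell_j}=\frac1{1+\ell_j}.$$

The expected value of the policy is therefore at least

$$\sum_j\sum_{a\in A_j}\frac{\mu_ax_ap_ac_a}{1+\ell_j}\prod_{i\ne j}\frac1{1+\ell_i}
=\mathrm{OPT}\prod_i\frac1{1+\ell_i}\ge e^{-\Lambda}\,\mathrm{OPT}.$$

Lemma 3(iv) gives the first claim, and $\lambda(0)=1$ gives the bound $e$.

For tightness, let each of $n$ stages have two arcs. The first is always $(1,0)$. The second is $(\delta,1/\delta)$ with probability $\delta$, and $(1,0)$ otherwise. Then $\mathrm{OPT}\ge1-(1-\delta)^n$.

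The value of a local policy is affine in the rule of each stage, so some optimal local policy is deterministic. Suppose that it accepts the risky offer, whenever it appears, at $r$ of the stages. With $q=\delta(1-\delta)$, inequality (1) bounds its value by

$$r\delta(1-q)^{r-1}\le\frac{\lambda(1-q)}{1-\delta}\le\frac1{e(1-\delta)^2}.$$

Let $n\to\infty$ and then $\delta\to0$. $\square$

For example, the ratio is at most $\sqrt e<1.65$ when all probabilities are at least $1/2$, and less than $1.48$ when they are at least $0.9$. It does not tend to one as $p_0\uparrow1$, because many small risks can accumulate.

**Proposition 3.** *Consider the suprema of $\mathrm{OPT}/\mathrm{ON}$ and of $\mathrm{OPT}/\mathrm{LOC}$ over chains whose success probabilities are all at least $p_0$, where $0<p_0<1$. Both lie in $[e^{1/e},\,e^{1/(ep_0)}]$. Hence both tend to $e^{1/e}\approx1.4447$ as $p_0\uparrow1$.*

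*Proof.* The upper bound follows from Proposition 2 and (1).

For the lower bound, choose an integer $r$ with $e^{-1/r}\ge p_0$, and let $M=1-1/e$. Each of the first $r$ stages offers $(1,0)$ and $(e^{-1/r},1/r)$. A last stage has a single arc that never fails. Its profit is $M/\delta$ with probability $\delta$, and zero otherwise.

An online policy learns nothing before the last stage. If it takes $wr$ risky offers, its expected value is

$$e^{-w}(w+M)\le e^{M-1}=e^{-1/e}.$$

An offline solution can take no risky offer when the large profit appears, and all $r$ of them otherwise. Thus $\mathrm{OPT}\ge M+(1-\delta)/e$, which tends to $1$ as $\delta\to0$. $\square$

## 6 General Acyclic Networks

**Arbitrary networks.** A *route* is the vertex sequence of an $s$–$t$ path, so a chain has exactly one route.

**Proposition 4.** *If $G$ has $N$ routes, then $\mathrm{OPT}\le2N\,\mathrm{ON}$. Conversely, take any acyclic graph with $N$ routes and no parallel arcs, subdivide each arc once, and duplicate each arc leaving $s$. On the resulting graph the supremum of $\mathrm{OPT}/\mathrm{ON}$ is $2N$.*

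*Proof.* Restricting the instance to a route gives a chain, and OPT is at most the sum of the offline values of these $N$ chains. An online policy can commit to the chain with the largest offline value and apply Proposition 1.

For the converse, number the original vertices $s=0,1,\dots,r=t$ in topological order, and let $0<\eta<1/N$. The second half of an original arc $(u,v)$ has success probability $1$ with probability $\eta^{v-u}$, and success probability $0$ otherwise.

For $u=s$, the two first halves carry the first-stage offers of Example 1. The second half carries, independently of its success probability, the random profit of that example. All other profits are zero, and all other first halves have success probability one.

By backward induction, every online policy at an original vertex $v\ne s$ has expected remaining success probability $\eta^{r-v}$, whatever its history. As in Example 1, it follows that $\mathrm{ON}=\eta^r$.

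Call a route *working* if all of its second halves have success probability one. Each route is working with probability $\eta^r$, and two distinct routes are both working with probability at most $\eta^{r+1}$. A given route is therefore the only working one with probability at least $\eta^r(1-N\eta)$. These events are disjoint and independent of the profits, so

$$\mathrm{OPT}\ge N\eta^r(1-N\eta)\big(1+(1-\delta)^2\big).$$

Let $\eta,\delta\to0$. $\square$

Apply this to $d$ diamonds in series. The resulting graph has $O(d)$ vertices, which are covered by two paths, and its worst-case ratio is $2^{d+1}$. Thus the covering number that governs additive values (Cristi and Oren, 2024) does not by itself govern all-or-nothing values.

**Networks with a safe cover.** An arc is *safe* if its success probability is one in every scenario. A *safe cover of size $k$* consists of $k$ paths from $s$ to $t$, made of safe arcs, that together visit every vertex. For instance, if every activity can be performed in-house without risk, there is a safe cover of size one even when subcontractors bid on several consecutive activities at once.

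**Proposition 5.** *If there is a safe cover of size $k$, then $\mathrm{OPT}\le ek\,\mathrm{LOC}$. If, in addition, all success probabilities equal one, then $\mathrm{OPT}\le(k+1)\,\mathrm{LOC}$.*

*Proof.* Take $x$ and $y$ from Lemma 3. For $v\ne t$, let $d_v\ge1$ be the number of covering paths through $v$, and put

$$T_v=d_v+\sum_{a\in A_v}\mu_ax_a .$$

At $v$ in scenario $\omega$, draw $a\in A_v(\omega)$ with probability $x_a/T_v$. If nothing is drawn, choose one of the $d_v$ covering paths uniformly at random and follow its next arc. Averaged over the scenario, offer $a$ is drawn with probability $\mu_ax_a/T_v$, and each covering path is chosen with probability $1/T_v$.

Form an auxiliary multigraph on $V$ with one arc for each offer and one for each arc of each covering path. Give arcs of the second kind profit zero. Define $\phi=\mu_ax_ap_a$ on the arc of offer $a$, and $\phi=1$ on the other arcs. By Lemma 3(iii), $\phi$ is an $s$–$t$ flow of value $k+y$. Its outflow $\Phi_v$ from $v\ne t$ satisfies

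$$\Phi_v\ge1,\qquad T_v=\Phi_v+\ell_v\le\Phi_ve^{\ell_v}.$$

Let $\rho$ be an $s$–$t$ path in the multigraph, and let $v(g)$ denote the tail of an arc $g$. The probability that the policy follows $\rho$, multiplied by the success probability of $\rho$, is

$$\prod_{g\in\rho}\frac{\phi_g}{T_{v(g)}}\ \ge\ e^{-\Lambda}\prod_{g\in\rho}\frac{\phi_g}{\Phi_{v(g)}} .$$

The last product is the probability of $\rho$ under the random walk that leaves each vertex in proportion to $\phi$. By flow conservation, this walk uses each arc $g$ with probability $\phi_g/(k+y)$. Multiplying by the profit of $\rho$ and summing over $\rho$ gives

$$\mathrm{LOC}\ge\frac{e^{-\Lambda}}{k+y}\sum_a\mu_ax_ap_ac_a=\frac{e^{-\Lambda}}{k+y}\,\mathrm{OPT}.$$

Now $\Lambda\le1-y$, and $(k+y)e^{1-y}$ is nonincreasing in $y\ge0$ because $k\ge1$. This gives the factor $ek$. If all success probabilities equal one, then $\Lambda=0$ and $y=1$, which gives $k+1$. $\square$

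The proof uses only linear conditions on $(x,y)$. Given the cover, a policy with this guarantee can therefore be found by linear programming.

**Example 2** (the additive lower bound, cf. Cristi and Oren, 2024). Let all arcs be safe. There is an arc $(s,t)$ of profit one, and for $i=1,\dots,k$ there is an arc $(s,u_i)$ of profit zero. Each arc $(u_i,t)$ independently has profit $1/\delta$ with probability $\delta$, and zero otherwise. There is a safe cover of size $k$, and $\mathrm{ON}=1$. As $\delta\to0$, OPT tends to $k+1$.

For large $k$, online policies essentially match this example even when arcs can fail. The proof evaluates the optimal online value functions along the offline path, as in information-relaxation duality (Brown et al., 2010). The additional step is to average over the profit already held.

**Proposition 6.** *If there is a safe cover of size $k$, then*

$$\mathrm{OPT}\le\big(k+2+\sqrt{2k+3}\big)\,\mathrm{ON}.$$

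*Proof.* Write $W=\mathrm{ON}$, which is positive by Proposition 5. For $b\ge0$, let $F_v(b)$ be the largest value of $\mathbb E[P(\pi)(b+C(\pi))]$ over online policies that choose a path $\pi$ from $v$ to $t$. Then

$$F_t(b)=b,\qquad F_v(b)=\mathbb E\max_{a\in A_v(\omega)}p_aF_{h(a)}(b+c_a),\qquad F_s(0)=W.$$

Each $F_v$ is a maximum of affine functions with slopes in $[0,1]$. Hence $F_v$ is nondecreasing and $D_v(b)=F_v(b)-b$ is nonincreasing. If $(v,w)$ is a safe arc, then $D_v\ge D_w$. Since every vertex lies on a safe $s$–$t$ path,

$$0=D_t(b)\le D_v(b)\le D_s(b)\le W.\tag{6}$$

For each $v\ne t$, choose a covering path through $v$ and let $v^+$ be the successor of $v$ on it. Define the random variable

$$\Delta_v(b)=\max_{a\in A_v(\omega)}p_aF_{h(a)}(b+c_a)-F_{v^+}(b).$$

It is nonnegative because the safe arc to $v^+$ is always available, and its mean is $D_v(b)-D_{v^+}(b)$. Along each covering path, the successive differences of $D$ are nonnegative and telescope. Therefore

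$$\sum_{v\ne t}\mathbb E\,\Delta_v(b)\le kD_s(b)\le kW.\tag{7}$$

Let $(p,c)$ be a realized offer from $v$ to $h$. The definition of $\Delta_v$ and the inequality $D_{v^+}\le D_v$ give

$$pc\le\Delta_v(b)+(1-p)b+D_v(b)-pD_h(b+c).\tag{8}$$

Fix $B>W$, and let a bar denote the average over $b\in[0,B]$. By (6),

$$\frac1B\int_0^B\big(D_h(b)-D_h(b+c)\big)\,db=\frac1B\Big(\int_0^cD_h-\int_B^{B+c}D_h\Big)\le\frac{cW}B .$$

Averaging (8) thus yields

$$\Big(1-\frac WB\Big)pc\le\bar\Delta_v+(1-p)\frac B2+\bar D_v-p\bar D_h.\tag{9}$$

Let $(p_1,c_1),\dots,(p_r,c_r)$ be the offers on an optimal path $\pi^*$, and let $P_i=p_1\cdots p_i$, with $P_0=1$. Multiply (9) for the $i$th offer by $P_{i-1}$ and sum over $i$. The $\bar D$ terms telescope to $\bar D_s\le W$, and $\sum_iP_{i-1}(1-p_i)=1-P_r\le1$. Since $z(\pi^*)\le\sum_iP_ic_i$,

$$\Big(1-\frac WB\Big)z(\pi^*)\le\sum_{v\ne t}\bar\Delta_v+\frac B2+W .$$

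Take expectations, apply (7), and set $B=(1+u)W$ with $u>0$. We obtain

$$\frac{\mathrm{OPT}}W\le\Big(1+\frac1u\Big)\Big(k+\frac32+\frac u2\Big)=k+2+\frac u2+\frac{2k+3}{2u}.$$

The choice $u=\sqrt{2k+3}$ completes the proof. $\square$

For $k=1$, the ratio is 2 for additive values and also 2 for all-or-nothing chains. One might expect it to remain 2 when failures and arcs that skip a vertex are combined. It does not.

**Proposition 7.** *There is an instance with a safe cover of size one, consisting of a chain and one additional arc, for which $\mathrm{OPT}>2\,\mathrm{ON}$.*

*Proof.* Let $\epsilon>0$ be small. Stage $j\in\{1,2,3,4\}$ offers $(1,0)$ and the risky offer

$$\Big(1-q_j,\ \frac{q_j+\epsilon\psi_j}{1-q_j}\Big),\qquad q_1=q_4=\tfrac12,\quad q_2=q_3=\epsilon^{2/3}.$$

Here $\psi_1=2$ and $\psi_2=1$. The value $\psi_3$ is $2$ with probability $1/2$, the value $\psi_4$ is $20$ with probability $1/10$, and each is zero otherwise.

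Stage 5 has the single offer $(1,0)$. Stage 6 has a single safe arc to $t$, whose profit is $\epsilon^{-2}$ with probability $\epsilon^2$ and zero otherwise. The additional arc goes from vertex 5 to $t$ and offers $(1,1)$.

Let $S\subseteq\{1,2,3,4\}$ be the set of stages at which the risky offer is taken. Both choices at vertex 5 yield expected profit one. An online policy therefore has value $\mathbb E\,g(S)$, where

$$g(S)=\Big(1+\sum_{j\in S}\frac{q_j+\epsilon\psi_j}{1-q_j}\Big)\prod_{j\in S}(1-q_j)=R(S)+\epsilon\sum_{j\in S}\psi_j\prod_{i\in S\setminus\{j\}}(1-q_i),$$

and $R(S)$ is the probability that at most one of these risky offers fails.

Call $S$ *admissible* if it is $\{1\}$, $\{4\}$ or a subset of $\{2,3\}$. If $S$ is not admissible, then $g(S)\le1-\epsilon^{2/3}/2+25\epsilon<1$. If $S$ is admissible, then with $\psi(S)=\sum_{j\in S}\psi_j$,

$$1+\epsilon\psi(S)-O(\epsilon^{4/3})\le g(S)\le1+\epsilon\psi(S).$$

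Consider the online problem in which an admissible set earns $\psi(S)$ and any other set earns zero. Suppose that nothing has been taken so far. The optimal continuation value before stage 4 is $\mathbb E\psi_4=2$, and before stage 3 it is $\mathbb E\max\{\psi_3,2\}=2$. Before stage 2 it is $\max\{1+\mathbb E\psi_3,2\}=2$, and before stage 1 it is again $2$. Hence $\mathrm{ON}\le1+2\epsilon$.

An offline solution can collect the large profit without risk when it appears. Otherwise it can take the additional arc and the best admissible set. Since $\mathbb E\max\{2,\,1+\psi_3,\,\psi_4\}=17/4$,

$$\mathrm{OPT}\ge2+\tfrac{17}4\epsilon-O(\epsilon^{4/3})>2(1+2\epsilon)$$

for all sufficiently small $\epsilon$. $\square$

## 7 Conclusion

We compared online and offline all-or-nothing paths when the arc data are independent across vertices. On chains, foresight is worth at most a factor of two, exactly as in the selection of a single reward. The factor rises to $e$ when the stages decide separately, and it falls to $e^{1/e}$ in the limit of small individual risks. In general acyclic networks the worst-case loss is proportional to the number of routes. A safe cover of size $k$ reduces it to $(1+o(1))k$.

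Some constants remain undetermined. For a safe cover of size one, the worst-case online ratio lies in $(2,e]$. For larger covers, we do not know whether the term of order $\sqrt k$ in Proposition 6 can be replaced by a constant. The exact ratio for chains at a fixed lower bound $p_0\in(0,1)$ on the success probabilities is also open.
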